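# Reasoning over Hidden Ontologies of Known Size: The Cost of Import-by-Query

Claude

*Autonomous unpublished manuscript*

## Abstract

In the import-by-query framework, a knowledge base $\mathcal K_v$ reuses a hidden TBox that can be accessed only through an oracle. Reasoning is known to be impossible even for simple modular $\mathcal K_v$. We ask what changes if the owner of the TBox discloses an upper bound $n$ on its size.

For $\mathcal{ALCHIQ}$ and ABox satisfiability oracles, reasoning becomes possible exactly when $\mathcal K_v$ satisfies a conservativity condition. This covers every $\mathcal K_v$ with a semantically modular TBox, and for these, doubly exponential time is sufficient and in the worst case necessary.

Our main result concerns $\mathcal{EL}$ and ABox entailment oracles. Fix a set of inductive definitions that leaves some public concept unused, and consider the knowledge bases that extend it with an $\mathcal{EL}$-safe part. The optimal worst-case number of oracle calls then grows with $n$ as $\Theta(n^d)$ for an integer $d\ge0$, as $2^{\Theta(n)}$, or as $n^{\Theta(n)}$. All these rates occur, the rate is computable in exponential time, and neither randomization nor nondeterminism improves it.

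## 1. Introduction

Reference ontologies are expensive to build, and their owners may wish to let others use them without handing over the axioms. The *import-by-query* framework of Cuenca Grau and Motik (2012), henceforth CM, models this situation. A hidden TBox $\mathcal T_h$ is placed behind an oracle that answers queries over a public signature $\Gamma$. A client with a visible knowledge base $\mathcal K_v$ must decide the satisfiability of $\mathcal K_v\cup\mathcal T_h$ by querying the oracle.

CM show that this task can be impossible even if $\mathcal K_v$ places no constraints on the public symbols and both ontologies are in the lightweight logic $\mathcal{EL}$. Their algorithms therefore require a *safety* condition, which keeps $\mathcal K_v$ from following public roles into the hidden ontology. For expressive logics they also require an *acyclicity* condition. Safety excludes definitions as plain as "has a defective part, at any depth."

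The proofs that motivate both conditions (CM, Theorems 7–9) first let the algorithm run, and then construct a hidden TBox too large for the queries it has asked. The size of an ontology, however, is seldom a secret. We therefore ask: *if the client knows a bound $n$ on the size of $\mathcal T_h$, what can it reason about, and how many queries does it need?* To our knowledge, this question has not been considered before.

Our contributions are as follows.

1. We characterize the $\mathcal{ALCHIQ}$ knowledge bases that can import all $\mathcal{ALCHIQ}$ TBoxes of known size through ABox satisfiability oracles (Theorem 1). Semantic modularity of the visible TBox is sufficient, so neither safety nor acyclicity is needed.

2. For the semantically modular case, we give a deterministic algorithm that runs in doubly exponential time. We show that queries of doubly exponential length are unavoidable (Theorems 2 and 3).

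3. For $\mathcal{EL}$ ontologies and $\mathcal{EL}$ oracles, we extend the safe knowledge bases of CM with arbitrary inductive definitions over $\Gamma$. We determine the query complexity of *each* set of definitions that leaves some public concept unused: it is $\Theta(n^d)$, $2^{\Theta(n)}$, or $n^{\Theta(n)}$ (Theorem 4). The size bound can be dispensed with exactly when $d=0$.

4. We show that this rate is computable in exponential time. Deciding whether a given defined concept has constant rate is ExpTime-complete (Proposition 2).

## 2. Preliminaries

In this section, we fix our notation and state the known results that we use.

### 2.1 Description Logics

We use $\mathcal{EL}$ and $\mathcal{ALCHIQ}$ as defined by CM. In particular, $\mathcal{EL}$ concepts are built from $\top$, $\bot$, and atomic concepts using $\sqcap$ and $\exists R.C$, and $\mathcal{EL}$ assertions have the form $C(a)$ or $R(a,b)$. The logic $\mathcal{ALCHIQ}$ adds negation, inverse roles, role inclusions, cardinality restrictions, and assertions $\neg R(a,b)$, $a\approx b$, and $a\not\approx b$. The size $|\cdot|$ counts symbol occurrences, with each name counting once and numbers written in binary. The models of an $\mathcal{ALCHIQ}$ TBox are closed under disjoint unions.

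**Canonical models** (Baader, Brandt, & Lutz, 2005; Lutz, Toman, & Wolter, 2009). Let $\mathcal T$ be an $\mathcal{EL}$ TBox, and let $\mathcal A$ be an ABox of atomic assertions consistent with it. Then $\mathcal T\cup\mathcal A$ has a model $I$ consisting of the individuals of $\mathcal A$ and at most $|\mathcal T|$ anonymous elements, with the following properties. The edges between individuals are those of $\mathcal A$, and anonymous elements have only anonymous successors. For each $\mathcal{EL}$ concept $C$, we have $a\in C^I$ iff $\mathcal T\cup\mathcal A\models C(a)$.

**Regular forest models** (see, e.g., Motik, Shearer, & Horrocks, 2009). A satisfiable $\mathcal{ALCHIQ}$ knowledge base has a model consisting of a core of named elements with trees attached, in which the outdegree and the number of nonisomorphic subtrees are at most exponential. One obtains it by unraveling a model, letting the children of an unnamed element depend only on its type, the type of its parent, and the roles between them. Such a model has a description of exponential size, so it can be found by exhaustive search in doubly exponential time.

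### 2.2 Oracles

Let $\Gamma$ be a finite signature. Its symbols are *public*, and all others are *private*. A TBox $\mathcal T_h$ is *admissible* for $\mathcal K_v$ if the two share only public symbols.

Given a connected ABox $\mathcal A$ over $\Gamma$, an *ABox satisfiability oracle* says whether $\mathcal T_h\cup\mathcal A$ is satisfiable. Given also an assertion $\alpha$ over $\Gamma$ about the individuals of $\mathcal A$, an *ABox entailment oracle* says whether $\mathcal T_h\cup\mathcal A\models\alpha$. We use the former with $\mathcal{ALCHIQ}$ queries in Section 4, and the latter with $\mathcal{EL}$ queries in Sections 5 and 6. A query *separates* two TBoxes if their oracles answer it differently.

### 2.3 Modularity and Safety

A TBox is *semantically modular* w.r.t. $\Gamma$ if each interpretation of $\Gamma$ can be expanded to a model of the TBox on the same domain.

We use $\mathcal{EL}$-*safety* w.r.t. a signature $\Sigma$ (CM, Definition 10) as a black box. We call a knowledge base $\mathcal{EL}$-safe if it is a valid input to the $\mathcal{EL}$ algorithm of CM. A knowledge base with atomic assertions and a role-free, semantically modular $\mathcal{EL}$ TBox is an example.

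By Theorem 13 of CM, if $\mathcal K$ is $\mathcal{EL}$-safe w.r.t. $\Sigma$ and shares only symbols of $\Sigma$ with an $\mathcal{EL}$ TBox $\mathcal T$, then the satisfiability of $\mathcal K\cup\mathcal T$ can be decided in time polynomial in $|\mathcal K|+|\Sigma|$ using an entailment oracle for $\mathcal T$ and $\Sigma$. The queried assertions have the form $A(a)$ with $A\in\Sigma\cup\{\bot\}$.

## 3. Import-by-Query with a Size Bound

In this section, we motivate and define our setting.

Suppose that a hidden anatomy ontology has the public symbols **Heart**, **Defect**, and **part**. A hospital defines
$$\mathbf{Defect}\sqsubseteq\mathit{Affected},\qquad\exists\mathbf{part}.\mathit{Affected}\sqsubseteq\mathit{Affected},$$
and wants to know whether every heart is affected. It can ask whether a heart has a defective part at depth $0,1,2,\dots$, but it never knows when to stop. If the hidden TBox is in $\mathcal{EL}$ and has size at most $n$, it can stop at depth $n$.

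Small changes to the definition have large effects. We will see that $2^{\Theta(n)}$ queries are needed if *Affected* also propagates along a second role. If a vessel is instead defined to be affected when both its left and its right branch are, then $n^{\Theta(n)}$ queries are needed.

**Definition 1.** *A* size-aware algorithm *receives $\mathcal K_v$, $\Gamma$, and an integer $n$, and has access to an oracle for $\mathcal T_h$. Whenever $\mathcal T_h$ is an admissible TBox in the logic under consideration and $|\mathcal T_h|\le n$, all runs must be finite, and some run must accept iff $\mathcal K_v\cup\mathcal T_h$ is satisfiable.*

Without $n$, this is the definition of CM. Since a run depends on $\mathcal T_h$ only through the oracle's answers, we have the following.

**Proposition 1.** *Let $\mathcal T_1$ and $\mathcal T_2$ be admissible and of size at most $n$. If $\mathcal K_v\cup\mathcal T_1$ is satisfiable and $\mathcal K_v\cup\mathcal T_2$ is not, then each accepting run with the oracle for $\mathcal T_1$ contains a query separating $\mathcal T_1$ and $\mathcal T_2$.*

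## 4. Size-Aware Algorithms for $\mathcal{ALCHIQ}$

In this section, both ontologies are in $\mathcal{ALCHIQ}$. We first determine when a size-aware algorithm exists, and then what it costs.

### 4.1 Conservativity

**Definition 2.** *$\mathcal K_v$ is* conservative *for $\Gamma$ if the following holds for each admissible $\mathcal{ALCHIQ}$ TBox $\mathcal T$ such that $\mathcal K_v\cup\mathcal T$ is satisfiable: each concept over the signature of $\mathcal T$ that is satisfiable w.r.t. $\mathcal T$ is satisfiable w.r.t. $\mathcal K_v\cup\mathcal T$.*

This adapts *safety for a signature* (Cuenca Grau, Horrocks, Kazakov, & Sattler, 2008) to knowledge bases whose ABox may conflict with $\mathcal T$.

If the TBox of $\mathcal K_v$ is semantically modular, then $\mathcal K_v$ is conservative. Indeed, a model of $\mathcal T$ in which the concept is nonempty can be expanded to a model of that TBox, and then added disjointly to a model of $\mathcal K_v\cup\mathcal T$.

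**Theorem 1.** *An $\mathcal{ALCHIQ}$ knowledge base $\mathcal K_v$ has a size-aware algorithm for hidden $\mathcal{ALCHIQ}$ TBoxes and ABox satisfiability oracles iff it is conservative for $\Gamma$. A single algorithm handles all conservative $\mathcal K_v$ with $(n+|\Gamma|)^{O(n)}$ queries.*

*Proof.* For necessity, we adapt the proof of Theorem 5 of CM. Suppose that $\mathcal T$ and a concept $C$ violate Definition 2. Let $\mathcal T'=\mathcal T\cup\{\top\sqsubseteq\exists U.C\}$ with $U$ fresh. Then $\mathcal K_v\cup\mathcal T'$ is unsatisfiable. Any model of $\mathcal T$ and a query ABox can be extended to a model of $\mathcal T'$ by adding a disjoint model of $\mathcal T$ in which $C$ is nonempty. Thus no query separates $\mathcal T$ and $\mathcal T'$, which contradicts Proposition 1.

For sufficiency, we show in Appendix A.2 that, for conservative $\mathcal K_v$, the satisfiability of $\mathcal K_v\cup\mathcal T_h$ is determined by the oracle for $\mathcal T_h$. The algorithm lists all admissible TBoxes of size at most $n$, up to renaming of private symbols, and decides for each whether it is consistent with $\mathcal K_v$. While two candidates disagree on this, it searches for a query separating them, asks it, and discards the candidates that give the wrong answer. Each query removes a candidate, and the one corresponding to $\mathcal T_h$ is never removed. □

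The knowledge bases in Theorems 7–9 of CM all have semantically modular TBoxes, so these impossibility results disappear once $n$ is known.

### 4.2 The Cost of Reasoning

The algorithm above comes with no bound on the length of its queries. Under semantic modularity we obtain one, with the proof given in Appendix A.3.

**Theorem 2.** *For $\mathcal{ALCHIQ}$ knowledge bases whose TBox is semantically modular w.r.t. $\Gamma$, there is a deterministic size-aware algorithm based on ABox satisfiability oracles that runs in time doubly exponential in $|\mathcal K_v|+|\Gamma|+n$.*

With access to the axioms, single exponential time would suffice. We next show that the extra exponential cannot be avoided.

**Theorem 3.** *There is a fixed $\mathcal{EL}$ knowledge base with a semantically modular TBox for which each size-aware algorithm for hidden $\mathcal{ALCHIQ}$ TBoxes and ABox satisfiability oracles must, in the worst case, ask a query of length $2^{2^{\Omega(n)}}$.*

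*Proof.* Let $\Gamma=\{A_0,B,R,S\}$ and
$$\mathcal K_v=\{A_0(a),\ Z(a),\ B\sqsubseteq X,\ \exists R.X\sqsubseteq X,\ \exists S.X\sqsubseteq X,\ Z\sqcap X\sqsubseteq\bot\}.$$
Its TBox is semantically modular, since we can interpret $Z$ as empty and $X$ as the whole domain.

Let $\mathcal T^0$ state that $R$, $S$, $R^-$, and $S^-$ are functional, that each element has an $R$- and an $S$-successor, that no element has both an $R$- and an $S$-predecessor, and that instances of $A_0$ have no predecessors. Each instance of $A_0$ is then the root of its own infinite binary tree.

Let $\mathcal T^k$ extend $\mathcal T^0$ with a $k$-bit counter in private symbols, of size $O(k)$. The counter starts at $0$ in each instance of $A_0$ and is incremented along a path marked by a private concept, whose element with value $2^k-1$ must belong to $B$. A model of $\mathcal T^0$ can thus be expanded to a model of $\mathcal T^k$ iff each of these trees has an instance of $B$ at depth $2^k-1$. Hence $\mathcal K_v\cup\mathcal T^0$ is satisfiable and $\mathcal K_v\cup\mathcal T^k$ is not.

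Consider a model of $\mathcal T^0\cup\mathcal A$, where $\mathcal A$ has fewer than $2^{2^k-1}$ occurrences of $B$. All public roles and their inverses are functional, so each occurrence is evaluated at no more than one element. Each tree therefore has an element at depth $2^k-1$ at which no occurrence is evaluated. Adding these elements to $B$ preserves $\mathcal T^0\cup\mathcal A$ and yields a model of $\mathcal T^k\cup\mathcal A$. So $\mathcal A$ does not separate the two TBoxes, and Proposition 1 applies with $k=\Omega(n)$. □

## 5. Inductive Definitions in $\mathcal{EL}$

In this section and the next, the ontologies and the queries are in $\mathcal{EL}$, and the oracle decides ABox entailment. We state the trichotomy and prove its upper bound here. The lower bound is proved in Section 6.

### 5.1 The Trichotomy

**Definition 3.** *A set of* inductive definitions *over $\Gamma$ is a finite set $\mathcal D$ of axioms*
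$$Y_1\sqcap\dots\sqcap Y_k\sqsubseteq X\quad(k\ge0)\qquad\text{or}\qquad\exists R.Y\sqsubseteq X,$$
*where $X$, $Y$, and the $Y_i$ are atomic concepts, $X$ is private, and $R$ is public. Let $\mathcal X$ be the set of private concepts in $\mathcal D$. A knowledge base is* based on $\mathcal D$ *if it has the form $\mathcal D\cup\mathcal K$ with $\mathcal K$ being $\mathcal{EL}$-safe w.r.t. $\Gamma\cup\mathcal X$.*

Complex left-hand sides can be brought into this form using fresh names, and recursion is unrestricted. For $\mathcal D=\emptyset$ we obtain the class of CM. The counterexample in their Theorem 7 is based on $\{A_2\sqsubseteq B_2,\ \exists R.B_2\sqsubseteq B_2\}$.

**Theorem 4.** *Let $\mathcal D$ be a set of inductive definitions over $\Gamma$, and assume that some atomic concept $A_0\in\Gamma$ does not occur in $\mathcal D$. Consider hidden $\mathcal{EL}$ TBoxes and ABox entailment oracles for $\mathcal{EL}$. There are a constant $c$, a polynomial $p$, and a function*
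$$f(n)\in\{\,n^0,\ n^1,\ n^2,\ \dots,\ 2^n,\ n^n\,\}$$
*with the following properties.*

1. *A deterministic size-aware algorithm handles each $\mathcal K_v$ based on $\mathcal D$ with at most $p(|\mathcal K_v|)\cdot f(cn)$ queries. If $f(n)=n^d$, it runs in time polynomial in $|\mathcal K_v|+n$. If $d=0$, it does not need $n$.*

2. *If $f(n)\ne n^0$, there are a $\mathcal K_v$ based on $\mathcal D$ and a fixed hidden TBox on which, for all large $n$, each size-aware algorithm for $\mathcal K_v$ asks at least $f(n/c)$ queries. This holds for each accepting run of a nondeterministic algorithm, and in expectation for randomized algorithms with error at most $1/3$. In particular, $\mathcal K_v$ has no algorithm without a size bound.*

3. *The function $f$ can be computed from $\mathcal D$ and $\Gamma$ in exponential time, and each function in the list occurs for some $\mathcal D$ and $\Gamma$.*

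We call $f$ the *rate* of $\mathcal D$. The proof identifies a family of concepts that an algorithm has to ask about one at a time, shows that the family is regular, and counts its members. From now on, $\mathcal D$ and $\Gamma$ are fixed.

### 5.2 Critical Atoms

A concept is *positive* if it is an $\mathcal{EL}$ concept over $\Gamma$ without $\bot$. It is *plain* if, in addition, it does not contain $A_0$. An *atom* is a positive concept that is atomic or has the form $\exists R.C$. We identify a concept with the set of atoms of which it is the conjunction, at all nesting levels.

We write $C\preceq D$ if $\emptyset\models C\sqsubseteq D$, and $C\equiv D$ if also $D\preceq C$. By Baader, Küsters, and Molitor (1999), $C\preceq D$ iff each atom of $D$ subsumes some atom of $C$. Among atoms, an atomic concept is comparable only with itself, and $\exists R.C\preceq\exists R'.D$ iff $R=R'$ and $C\preceq D$.

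**Types.** Let $\mathsf N$ consist of the atomic concepts in $\Gamma\cup\mathcal X$ other than $A_0$. For $u\subseteq\mathsf N$, let $\mathsf{cl}(u)$ be the closure of $u$ under the role-free axioms of $\mathcal D$. Let $R[u]$ be the set of all $X$ such that $\mathcal D$ contains $\exists R.Y\sqsubseteq X$ for some $Y\in u$. The *type* of a plain concept is given by
$$\tau(A)=\mathsf{cl}(\{A\}),\qquad\tau(\exists R.C)=\mathsf{cl}(R[\tau(C)]),\qquad\tau(C_1\sqcap\dots\sqcap C_k)=\mathsf{cl}\Big(\bigcup_i\tau(C_i)\Big).$$
Only sets of the form $\tau(C)$ are called types. By induction, $\mathcal D\models C\sqsubseteq Y$ for each $Y\in\tau(C)$.

For an interpretation $I$, let $\tau_I(e)$ be the union of the types of the plain concepts that hold at $e$. This union is directed, and it contains a public $A\in\mathsf N$ iff $e\in A^I$. Hence interpreting each $X\in\mathcal X$ as $\{e\mid X\in\tau_I(e)\}$ gives a model of $\mathcal D$.

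Let $M$ be the interpretation of $\Gamma$ whose elements are the types, with $A^M=\{t\mid A\in t\}$ and $R^M=\{(t,u)\mid R[u]\subseteq t\}$. By induction on plain $C$,
$$t\in C^M\quad\text{iff}\quad\tau(C)\subseteq t.\tag{1}$$
In particular, $C\preceq D$ implies $\tau(D)\subseteq\tau(C)$.

A *boundary type* of $X\in\mathcal X$ is a maximal type not containing $X$. Thus $X\in\tau(C)$ iff $\tau(C)$ is contained in no boundary type of $X$.

**Weakening.** For an atom $C$, define the concept $C^-$ by $A^-=\top$ and
$$\big(\exists R.(C_1\sqcap\dots\sqcap C_k)\big)^-=\mathop{\sqcap}_{i=1}^{k}\ \exists R.(C_1\sqcap\dots\sqcap C_i^-\sqcap\dots\sqcap C_k).$$
This is the known construction of upper neighbors in $\mathcal{EL}$ (Baader, Kriegel, Nuradiansyah, & Peñaloza, 2018). We prove the properties that we need.

**Lemma 1.** *Let $C$ be an atom. Then* (a) *$C\preceq C^-$;* (b) *if $C\preceq D$ and $D\not\preceq C$, then $C^-\preceq D$; and* (c) *if $C^-\preceq C$, then $C$ is equivalent to a smaller atom.*

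*Proof.* We use induction on $C$, with (a) being immediate.

For (b), we may assume that $D$ is an atom. Then $C=\exists R.(C_1\sqcap\dots\sqcap C_k)$ and $D=\exists R.E$, where $E\not\preceq C_i$ for some $i$. Each atom $E'$ of $E$ subsumes some $C_l$. If $l=i$, then $E'\not\preceq C_i$, so $C_i^-\preceq E'$ by induction. Hence the $i$-th conjunct of $C^-$ is subsumed by $D$.

For (c), $C$ must have the same form, and for some $i$ the $i$-th conjunct of $C^-$ is subsumed by $C$. Then either $C_l\preceq C_i$ for some $l\ne i$, in which case we delete $C_i$, or $C_i^-\preceq C_i$, in which case we shrink $C_i$ by induction. □

**Definition 4.** *For a type $t$, a plain atom $C$ is* $t$-critical *if $\tau(C)\not\subseteq t$ and $\tau(C^-)\subseteq t$.*

**Lemma 2.** *Let $D$ be a plain concept with $\tau(D)\not\subseteq t$.* (a) *If $C$ is $t$-critical and $C\preceq D$, then $C\equiv D$.* (b) *Some $t$-critical atom subsumes $D$.*

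*Proof.* If (a) failed, Lemma 1(b) would give $\tau(D)\subseteq\tau(C^-)\subseteq t$.

For (b), note that $t$ is closed under $\mathsf{cl}$. So a concept whose type is not contained in $t$ has an atom with the same property. Consider all atoms with this property that subsume $D$. There are finitely many, since their depth is bounded by that of $D$. Choose a $\preceq$-maximal one $C$, of least size in its equivalence class. If $\tau(C^-)\not\subseteq t$, then some atom of $C^-$ is equivalent to $C$ by maximality. Hence $C^-\preceq C$, which contradicts Lemma 1(c). □

### 5.3 Counting Critical Atoms

The *state* of a plain atom $C$ is the pair $(\tau(C),\tau(C^-))$. We call $C$ *tight* if the two components differ. Critical atoms are tight, and whether an atom is $t$-critical depends only on its state.

**Lemma 3.** *Equivalent tight atoms are equal. Moreover, one can compute in exponential time a regular tree grammar whose nonterminals are states, such that the derivation trees from $q$ correspond bijectively to the tight atoms with state $q$.*

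*Proof.* Let $C=\exists R.(C_1\sqcap\dots\sqcap C_k)$ be tight. Replacing $C_i$ by $C_i^-$ must change the type of the conjunction, for otherwise the $i$-th conjunct of $C^-$ would have type $\tau(C)$. Hence each $C_i$ is tight, and $\tau(C_i)$ contains a concept that is in no other $\tau(C_l)$. It follows that $k\le|\mathsf N|$, that the $C_i$ have distinct states, and that they are pairwise incomparable under $\preceq$.

If $C$ is equivalent to a tight atom $\exists R.(C'_1\sqcap\dots\sqcap C'_m)$, then for each $i$ there are $j$ and $l$ with $C_l\preceq C'_j\preceq C_i$. This forces $l=i$, and so $C_i=C'_j$ by induction. By symmetry, the two atoms are equal.

If $C_i$ has state $(u_i,u_i')$, then $C$ has state
$$\Big(\mathsf{cl}\big(R[\mathsf{cl}(\textstyle\bigcup_iu_i)]\big),\ \ \mathsf{cl}\big(\textstyle\bigcup_iR[\mathsf{cl}(u_i'\cup\bigcup_{l\ne i}u_l)]\big)\Big).\tag{2}$$
The nonterminals are the pairs of distinct types. There is a production $q\to A$ if the plain atomic concept $A$ has state $q$. There is a production $q\to\exists R.(q_1\sqcap\dots\sqcap q_k)$ for each public role $R$ and each *set* of $k\le|\mathsf N|$ nonterminals for which (2) gives $q$. Each tight atom then has exactly one derivation. The set of types is computed by closing under the operations defining $\tau$, and there are at most $|\Gamma|\cdot2^{O(|\mathsf N|^2)}$ productions. □

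A TBox can name a repeated subconcept once and reuse it. We therefore measure a tree by its *weight*, the number of its distinct subtrees. The weight of a tight atom is that of its derivation tree, which is the number of distinct atoms occurring in it.

**Lemma 4.** *For a nonterminal of a regular tree grammar, the number of derivation trees of weight at most $w$ is $0$, $\Theta(w^d)$ for an integer $d\ge0$, $2^{\Theta(w)}$, or $w^{\Theta(w)}$. The case, and $d$ in binary, can be computed in polynomial time. Except in the last case, the size of these trees is $O(w)$.*

The proof is given in Appendix B.

Let $g_t(w)$ be the number of $t$-critical atoms of weight at most $w$. By Lemmas 3 and 4, $g_t$ is a finite sum of functions of these kinds. The *rate of $X$* is the function $n^d$, $2^n$, or $n^n$ that corresponds to the fastest-growing $g_t$ with $t$ a boundary type of $X$. It is $n^0$ if there are no such critical atoms. We define $f$ as the largest rate of a concept in $\mathcal X$, or $n^0$ if $\mathcal X$ is empty. It is computable in exponential time.

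All rates occur, which proves Claim 3 of Theorem 4. In the following table, the last column lists the critical atoms for the unique boundary type of the indicated concept.

| Definitions | Rate | Critical atoms |
|---|---|---|
| $B\sqsubseteq X$ | $n^0$ | for $X$: $B$ |
| $B\sqsubseteq X_1$, $\exists R.X_i\sqsubseteq X_i$ ($i\le d$), $\exists S.X_i\sqsubseteq X_{i+1}$ ($i<d$) | $n^d$ | for $X_i$: paths in $R^*(SR^*)^{i-1}$ ending in $B$ |
| $B\sqsubseteq X$, $\exists R.X\sqsubseteq X$, $\exists S.X\sqsubseteq X$ | $2^n$ | for $X$: paths in $\{R,S\}^*$ ending in $B$ |
| $B\sqsubseteq X$, $\exists R.X\sqsubseteq Y_1$, $\exists S.X\sqsubseteq Y_2$, $Y_1\sqcap Y_2\sqsubseteq X$ | $n^n$ | for $Y_1$: $\exists R.C$ with $C$ a full binary $R,S$-tree with leaves $B$ |

### 5.4 An Optimal Algorithm

Let $\nu$ be the number of nonterminals in Lemma 3.

**Lemma 5.** *Let $I$ have $m$ elements, let $X\in\tau_I(e)$, and let $t$ be a boundary type of $X$. Then some $t$-critical atom of weight at most $\nu m$ holds at $e$.*

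*Proof.* By Lemma 2(b), some $t$-critical atom holds at $e$. Consider the pairs $(q,e')$ such that a tight atom with state $q$ holds at $e'$. We choose one such atom $C_{q,e'}$ for each pair, by induction on the least depth of one.

Take an atom of least depth. If it is atomic, keep it. If it is $\exists R.(C_1\sqcap\dots\sqcap C_k)$, witnessed by the successor $e''$, replace each $C_i$ by the atom already chosen for its state and $e''$. By (2), this preserves the state. Every atom occurring in a chosen atom is itself chosen, and at most $\nu m$ atoms are chosen. □

*Proof of Claim 1 of Theorem 4.* Let $\mathcal K_v=\mathcal D\cup\mathcal K$. We run the algorithm of CM on $\mathcal K$, treating $\mathcal T_h\cup\mathcal D$ as the hidden TBox and $\Gamma\cup\mathcal X$ as the public signature. To answer its queries, we must decide the consistency of a connected ABox $\mathcal A'$ over $\Gamma\cup\mathcal X$ and compute the atomic concept assertions that it entails.

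We may assume that $\mathcal A'$ has only atomic assertions, by expanding complex ones with fresh individuals. Let $\mathcal A$ be obtained by replacing each $X(a)$, $X\in\mathcal X$, with $\top(a)$. All our queries use the ABox $\mathcal A$.

1. Ask whether $\bot(a)$ is entailed for some individual $a$. If so, report inconsistency.
2. For each individual $a$ and public atomic concept $A$, ask $A(a)$, and add it to $\mathcal A'$ if it is entailed.
3. For each individual $a$, each $X\in\mathcal X$, and each boundary type $t$ of $X$, ask $C(a)$ for all $t$-critical $C$ of weight at most $\nu(n+1)$. Add $X(a)$ if every boundary type of $X$ receives a positive answer.
4. Close the resulting ABox under $\mathcal D$.

Step 3 is sound, because the type of the conjunction of the atoms found lies in no boundary type of $X$, and so contains $X$. The other steps are clearly sound.

For completeness, let $I$ be the canonical model of $\mathcal T_h\cup\mathcal A$. Interpret $\mathcal X$ by $\tau_I$ on anonymous elements and by the computed assertions on individuals. It suffices to show that the result is a model of $\mathcal D$.

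The only nontrivial case is an axiom $\exists R.Y\sqsubseteq X$ and an $R$-edge from an individual $a$ to an anonymous element $e$ with $Y\in\tau_I(e)$. Let $I_a$ be the restriction of $I$ to $a$ and the anonymous elements. It has at most $n+1$ elements, and $X\in\tau_{I_a}(a)$. For each boundary type of $X$, Lemma 5 gives a critical atom of weight at most $\nu(n+1)$ that holds at $a$ in $I_a$. This atom also holds in $I$ and is therefore entailed. So Step 3 added $X(a)$.

Each simulated query costs at most $O(|\mathcal A'|)\cdot f(cn)$ real ones, for a suitable $c$. If $f(n)=n^d$, the atoms in Step 3 have size $O(n)$ and can be generated from the grammar in polynomial time. If $d=0$, there are finitely many of them altogether, and we can ask about all of them without knowing $n$. □

The exponential time needed to compute rates cannot be avoided.

**Proposition 2.** *Given $\mathcal D$, $\Gamma$, and $X\in\mathcal X$, deciding whether $X$ has rate $n^0$ is ExpTime-complete.*

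*Proof.* Membership follows from Lemmas 3 and 4. For hardness, let $\mathcal T$ be an $\mathcal{EL}$ TBox without $\bot$, let $\Sigma$ be a signature, and let $A$ be an atomic concept. Call $A$ *bounded* if there is a $k\ge1$ such that, whenever $\mathcal T\models C\sqsubseteq A$ for a $\bot$-free $\Sigma$-concept $C$, the same holds for the truncation of $C$ at depth $k$. Boundedness characterizes first-order rewritability and is ExpTime-hard (Bienvenu, Lutz, & Wolter, 2013; see also Lutz & Sabellek, 2019).

Normalize $\mathcal T$ and add all entailed inclusions between atomic concepts and $\top$. Then delete each axiom that has an existential right-hand side or a role outside $\Sigma$. This preserves the $\Sigma$-concepts subsumed by $A$. Rename each atomic concept $B$ to a private copy $B^*$, and add $B\sqsubseteq B^*$ for $B\in\Sigma$. We obtain inductive definitions over $\Sigma\cup\{A_0\}$ with $A_0$ fresh. Let $X=A^*$.

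If $X$ has rate $n^0$, its boundary types have finitely many critical atoms, so $X$ is bounded by Lemma 2(b). Conversely, let $X$ be bounded by $k$, let $t=\tau(D)$ be a boundary type of $X$, and let $C$ be $t$-critical with truncation $C'$. By the maximality of $t$ we have $X\in\tau(D\sqcap C)$, and hence $X\in\tau(D\sqcap C')$. Thus $\tau(C')\not\subseteq t$, and $C\equiv C'$ by Lemma 2(a). So $C$ has depth at most $k$. □

## 6. A Matching Lower Bound

In this section, we prove Claim 2 of Theorem 4.

It is not enough to hide one critical atom behind $A_0$, because a single ABox query can test several alternatives. For example, the ABox
$$\{R(a,b_1),\ R(a,b_2),\ A_0(b_1),\ A_0(b_2),\ C_2(b_1),\ C_1(b_2)\}$$
entails $\exists R.(C_1\sqcap C_2)(a)$ as soon as the hidden TBox entails either $A_0\sqsubseteq C_1$ or $A_0\sqsubseteq C_2$. We therefore use hidden TBoxes that reject any attempt to add information to an instance of $A_0$.

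Let $G$ be a finite interpretation of $\Gamma$ with $A_0^G=\{\rho\}$, where $\rho$ has no incoming edges. The TBox $\mathcal T_G$ uses private concepts $P_e$ and $N_e$ for each element $e$. It contains the following axioms, where $A$ and $R$ range over the public atomic concepts and roles:
$$\begin{aligned}
&A_0\sqsubseteq P_\rho,&&P_e\sqsubseteq A\ \ \text{if }e\in A^G,&&P_e\sqsubseteq\exists R.P_{e'}\ \ \text{if }(e,e')\in R^G,\\
&A_0\sqcap N_\rho\sqsubseteq\bot,&&A\sqsubseteq N_e\ \ \text{if }e\notin A^G,&&\exists R.\big(\mathop{\sqcap}_{(e,e')\in R^G}N_{e'}\big)\sqsubseteq N_e,\\
&\exists R.A_0\sqsubseteq\bot.
\end{aligned}$$
Its size is linear in the number of elements and edges of $G$.

We view an ABox $\mathcal A$ of atomic public assertions as an interpretation. It is *$G$-compatible* if no instance of $A_0$ has an incoming edge and each atom that holds at an instance of $A_0$ also holds at $\rho$ in $G$.

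**Lemma 6.** *$\mathcal T_G\cup\mathcal A$ is satisfiable iff $\mathcal A$ is $G$-compatible. In that case, a role assertion is entailed iff it belongs to $\mathcal A$. For a positive concept $E$, the assertion $E(a)$ is entailed iff either $a\in A_0^{\mathcal A}$ and $\rho\in E^G$, or $a\notin A_0^{\mathcal A}$ and $a\in E^{\mathcal A}$.*

*Proof.* By induction on positive $E$, we have $\mathcal T_G\models P_e\sqsubseteq E$ if $e\in E^G$, and $\mathcal T_G\models E\sqsubseteq N_e$ otherwise. This shows that compatibility is necessary and that the listed assertions are entailed.

Now let $\mathcal A$ be compatible. Take the disjoint union of $\mathcal A$ and $G$ without $\rho$, and give each instance of $A_0$ the atomic concepts and outgoing edges of $\rho$. Elements of $G$ satisfy the same positive concepts as before. So do the individuals outside $A_0$, as they cannot reach an instance of $A_0$. By compatibility, the instances of $A_0$ satisfy exactly the positive concepts that hold at $\rho$.

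Interpret $P_\rho$ as $A_0$, and each other $P_e$ as $\{e\}$. Interpret $N_e$ as the set of elements satisfying some positive concept that fails at $e$ in $G$. To check the axiom $\exists R.(\sqcap N_{e'})\sqsubseteq N_e$, suppose that an $R$-successor of $x$ satisfies, for each $R$-successor $e'$ of $e$, a concept $E_{e'}$ that fails at $e'$. Then $\exists R.(\sqcap E_{e'})$ holds at $x$ and fails at $e$. The remaining axioms are immediate. This model refutes all assertions not listed in the lemma. □

*Proof of Claim 2 of Theorem 4.* Choose $X\in\mathcal X$ and a boundary type $t$ of $X$ such that $g_t$ has rate $f$. With $Z$ fresh, let
$$\mathcal K_v=\mathcal D\cup\{A_0(a),\ Z(a),\ Z\sqcap X\sqsubseteq\bot\}.$$
This knowledge base is based on $\mathcal D$.

*The hidden TBoxes.* Let $G^0$ consist of $M$ and a new element $\rho\in A_0$ that has the atomic concepts and outgoing edges of $t$. By (1), a plain concept holds at $\rho$ iff its type is contained in $t$. Thus $X\notin\tau_{G^0}(\rho)$. The model built in Lemma 6 for $\{A_0(a)\}$ therefore expands to a model of $\mathcal K_v\cup\mathcal T_{G^0}$.

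For a $t$-critical atom $C$, let $G^C$ be obtained by attaching $C$ to $\rho$. If $C$ is atomic, we add $\rho$ to $C$. Otherwise, we add the tree of $C$ below $\rho$, using one new element for each distinct existential atom occurring in $C$. An atom $O$ holds at $\rho$ in $G^C$ iff it does so in $G^0$ or $C\preceq O$. By Lemma 2(a), this implies:

$(*)$ If an atom $O$ fails at $\rho$ in $G^0$ and holds at $\rho$ in $G^C$, then $O\equiv C$.

By Lemma 3, a given $O$ is equivalent to at most one $t$-critical atom.

Let $t=\tau(D)$. Then $\mathcal T_{G^C}\models A_0\sqsubseteq D\sqcap C$. The type of $D\sqcap C$ strictly contains $t$, so it contains $X$. Hence $\mathcal K_v\cup\mathcal T_{G^C}$ is unsatisfiable. Since tight atoms have bounded branching, $|\mathcal T_{G^C}|$ is at most $c'$ times the weight of $C$, for some constant $c'$.

*Each query separates $\mathcal T_{G^0}$ from at most one $\mathcal T_{G^C}$.* Consider a query $(\mathcal A,\alpha)$. If $\mathcal A$ contains $\bot$, all oracles answer yes. Otherwise, we may assume that $\mathcal A$ has only atomic assertions. There are three cases.

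- Some instance of $A_0$ in $\mathcal A$ has an incoming edge. Then all oracles answer yes.
- Otherwise, suppose that $\mathcal A$ is not $G^0$-compatible, as witnessed by an atom $O$. By $(*)$, it is not $G^C$-compatible unless $C\equiv O$. So all oracles answer yes, with at most one exception.
- $\mathcal A$ is $G^0$-compatible, and hence $G^C$-compatible for all $C$. By Lemma 6, the answers can differ only if $\alpha=E(b)$, where $b$ is an instance of $A_0$ and $E$ is a positive concept that fails at $\rho$ in $G^0$. Fix an atom $O$ of $E$ that fails there. By $(*)$, the oracle for $\mathcal T_{G^C}$ answers differently only if $C\equiv O$.

*Counting queries.* For large $n$, at least $g=g_t(\lfloor n/c'\rfloor)$ of the TBoxes $\mathcal T_{G^C}$ have size at most $n$. By Proposition 1, each accepting run with the oracle for $\mathcal T_{G^0}$ asks at least $g$ queries.

For a randomized algorithm, the acceptance probabilities on $\mathcal T_{G^0}$ and $\mathcal T_{G^C}$ differ by at least $1/3$. So with probability at least $1/3$, the run on $\mathcal T_{G^0}$ asks a query separating the two. Summing over $C$, the expected number of queries is at least $g/3$.

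For a suitable $c$ and all large $n$, we have $g/3\ge f(n/c)$. Finally, an algorithm without a size bound would have one finite accepting run on $\mathcal T_{G^0}$ that works for all $n$. This is impossible, since $f$ is unbounded. □

## 7. Related Work

The closest work is CM. Besides the results already discussed, they show that polynomially many queries of polynomial size do not suffice, as measured in $|\Gamma|$ (their Theorem 14). Our lower bounds keep $\mathcal K_v$ and $\Gamma$ fixed, and they are matched by algorithms. The sufficiency proof for Theorem 1 is an amalgamation argument in the style of Robinson's joint consistency theorem.

Assuming a bound on the size of a black box is standard in the testing of finite-state machines (Moore, 1956; Peled, Vardi, & Yannakakis, 2002). In exact learning of ontologies (Konev, Lutz, Ozaki, & Wolter, 2018), the goal is to identify the whole TBox. Our algorithms need only one bit of information about it, and the TBox may use symbols that never appear in queries.

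Ten Cate, Dalmau, Kolaitis, and Wu (2024) and ten Cate, Kolaitis, and Kristjánsson (2025) study which properties of a finite structure can be decided by homomorphism queries, with a bounded or an unbounded number of calls. Theorem 4 determines how the number of calls grows in a related setting, where the hidden object is a theory and so can react to the query.

Lutz and Sabellek (2019) classify ontology-mediated queries in $\mathcal{EL}$ as being in $\mathrm{AC}^0$, NL-complete, or PTime-complete in data complexity. Our constant rate corresponds to their first class, but the classifications otherwise differ. For instance, reachability along one role and along two roles are both NL-complete, whereas their rates are $n$ and $2^n$.

Several of our tools have precedents. The interpretation $M$ is the usual template for tree duality (Feder & Vardi, 1998). The concept $C^-$ is a frontier in the sense of ten Cate and Dalmau (2022). The regularity in Lemma 3 is a rooted counterpart of results on minimal obstructions by Erdős, Pálvölgyi, Tardif, and Tardos (2017). The gap between polynomial and exponential growth is classical for regular languages of words (Szilard, Yu, Zhang, & Shallit, 1992) and extends to trees (see Gallot, Lhote, & Nguyễn, 2025). Lemma 4 follows those arguments, and its additional case comes from counting by weight.

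## 8. Conclusion

We have shown that disclosing the size of a hidden ontology removes the need for safety and acyclicity in $\mathcal{ALCHIQ}$, leaving conservativity as the exact requirement. For inductive definitions in $\mathcal{EL}$ that leave a public concept unused, a client can compute in advance whether reasoning will take polynomially, exponentially, or factorially many queries.

We have not classified all semantically modular $\mathcal{EL}$ knowledge bases. An axiom such as $A\sqsubseteq\exists S.A$, with $A$ public and $S$ private, lets a recursive definition depend on whether the hidden TBox entails an inclusion such as $A\sqsubseteq\exists R.A$. Relative to such inclusions, the most general witnesses of Lemma 2 need not exist. Whether the trichotomy extends to this case is open. We have also not considered nominals.

## Appendix A. Proofs for $\mathcal{ALCHIQ}$

### A.1 Components of Models

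A *structure* is an interpretation of $\Gamma$, and the *reduct* of an interpretation is its restriction to $\Gamma$. Two elements, possibly equal, are *neighbors* if a public role, atomic or inverse, connects them. A *component* of an interpretation is a connected component of its reduct. A structure is *locally finite* if each element has finitely many neighbors. It is a *tree* if, in addition, its neighbor graph is connected and has no loops or cycles.

Fix a TBox $\mathcal T$. A *labeling* of a structure $G$ assigns to each element a set of subconcepts of $\mathcal T$ and public atomic concepts. It assigns to each ordered pair of neighbors a set of atomic or inverse roles over $\Gamma$ and the signature of $\mathcal T$. Labels must agree with $G$ on the public symbols, and reversing a pair inverts its label. A model of $\mathcal T$ labels its own reduct in the obvious way.

The *star* of $x$ consists of $x$, its neighbors, and the pairs containing $x$, all with their labels. A labeling is *correct at $x$* if this star is isomorphic, center to center, to the star of an element in some model of $\mathcal T$.

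Let $G$ be connected and locally finite, and let $F$ be a finite connected set of its elements. The ABox $\mathcal A_F$ has as individuals the elements of $F$ and their neighbors. It states:

- that all individuals are distinct;
- which public atomic concepts hold at each individual, and which do not;
- all public role assertions of $G$ that involve an element of $F$; and
- $({\le}m\,R.\top)(x)$ for each $x\in F$ and each public atomic or inverse role $R$, where $m$ is the number of $R$-successors of $x$ in $G$.

In any model of $\mathcal A_F$, each $x\in F$ has exactly the public edges that it has in $G$. A model of $\mathcal T\cup\mathcal A_F$ therefore yields a labeling of $G$ that is correct on $F$.

**Lemma 7.** *For connected and locally finite $G$, the following are equivalent:*

1. *$G$ is a component of a model of $\mathcal T$;*
2. *$\mathcal T\cup\mathcal A_F$ is satisfiable for each finite connected $F$;*
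3. *$G$ has a labeling that is correct everywhere;*
4. *$\mathcal T$ has a countable model whose reduct is a disjoint union of $G$ and trees.*

*Proof.* Clearly, (4) implies (1), and (1) implies (2). There are finitely many possible labels, and correctness at an element depends on finitely many of them. So (2) implies (3) by König's lemma.

Assume (3). For each $x$ in $G$, fix an element $x'$ with the same star in a model $J_x$ of $\mathcal T$. For each element of $J_x$ and each subconcept ${\ge}m\,R.C$ of $\mathcal T$ that it satisfies, select $m$ witnesses. Here we treat $\exists R.C$ as ${\ge}1\,R.C$.

Interpret all symbols on $G$ according to the labeling. Attach to $x$ a fresh copy of each selected witness of $x'$ that is not a neighbor of $x'$. Continue inductively: a fresh copy of $y$ whose parent represents $z$ receives fresh copies of the selected witnesses of $y$ other than $z$. Copies inherit the atomic concepts of their originals and the roles to their parents.

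The elements adjacent to any element of the result correspond injectively, with all labels preserved, to elements adjacent to its original. The image includes all selected witnesses. By induction on concepts, each element satisfies the same subconcepts of $\mathcal T$ as its original. Role inclusions hold because the roles on each edge are taken from a model. No public role connects $G$ to a fresh element, so (4) holds. □

If these conditions hold, we say that $\mathcal T$ *admits* $G$. By (2), the structures that $\mathcal T$ admits are determined by its oracle.

### A.2 Completion of the Proof of Theorem 1

Let $\mathcal K_v$ be conservative, with TBox $\mathcal T_v$. Let $\mathcal T_1$ and $\mathcal T_2$ be admissible TBoxes with the same oracle, and let $\mathcal K_v\cup\mathcal T_1$ be satisfiable. We show that $\mathcal K_v\cup\mathcal T_2$ is satisfiable.

We first show that each tree $G$ admitted by $\mathcal T_1$ is admitted by $\mathcal T_v\cup\mathcal T_1$. Take an ABox $\mathcal A_F$ for $G$, and root it at some individual $r$. Let $\mathcal E$ be the TBox with fresh concepts $X_b$ and fresh roles $U_b$, for the individuals $b$, and the following axioms:

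- $X_b\sqcap X_{b'}\sqsubseteq\bot$ for $b\ne b'$;
- $X_b\sqsubseteq C$ for each $C(b)\in\mathcal A_F$;
- for each child $b'$ of $b$, the axiom $X_b\sqsubseteq\exists U_{b'}.X_{b'}$, and $U_{b'}\sqsubseteq R$ for each public atomic or inverse role $R$ leading from $b$ to $b'$.

Each model of $\mathcal A_F$ expands to a model of $\mathcal E$ in which $X_r$ is nonempty. Conversely, each such model of $\mathcal E$ satisfies $\mathcal A_F$ under a suitable interpretation of the individuals.

Thus $X_r$ is satisfiable w.r.t. $\mathcal T_1\cup\mathcal E$. Moreover, $\mathcal K_v\cup\mathcal T_1\cup\mathcal E$ is satisfiable, as the fresh symbols can be empty. By conservativity, $X_r$ is satisfiable w.r.t. $\mathcal K_v\cup\mathcal T_1\cup\mathcal E$. Hence $\mathcal T_v\cup\mathcal T_1\cup\mathcal A_F$ is satisfiable, as required.

It follows that $\mathcal T_v\cup\mathcal T_1$ and $\mathcal T_2$ admit the same trees. Let $W$ be the disjoint union of $2^{\aleph_0}$ copies of each of these trees, up to isomorphism. Taking $2^{\aleph_0}$ copies of each model from Lemma 7(4) shows that $W$ is the reduct of a model of $\mathcal T_v\cup\mathcal T_1$, and also of a model of $\mathcal T_2$.

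Let $I$ be a regular forest model of $\mathcal K_v\cup\mathcal T_1$, with reduct $I_\Gamma$. Each component of $I$ is admitted by $\mathcal T_2$. So $I_\Gamma\uplus W'$ is the reduct of a model of $\mathcal T_2$, where $W'$ is a countable union of trees admitted by $\mathcal T_2$. Since $W'\uplus W\cong W$, the structure $I_\Gamma\uplus W$ expands both to a model of $\mathcal T_2$ and to a model of $\mathcal K_v$. These share only public symbols, so the expansions combine into a model of $\mathcal K_v\cup\mathcal T_2$. □

### A.3 Proof of Theorem 2

Let $N=|\mathcal K_v|+|\Gamma|+n$. The algorithm considers each admissible TBox $\mathcal T$ of size at most $n$, up to renaming, for which $\mathcal K_v\cup\mathcal T$ is satisfiable. It computes a regular forest model $I$ of this union.

The *top* of a component $G$ of $I$ is its set of core elements or, if it has none, its highest element. Up to isomorphism, there are exponentially many components with their tops. For each, the algorithm asks $\mathcal A_F$, where $F$ consists of the elements of $G$ within distance $r$ of the top. It accepts if, for some $\mathcal T$, all answers are positive.

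To define $r$, let $s$ be the number of isomorphism classes of subtrees of $I$, each taken together with its parent and the edge to it. Let $\ell=2^{O(N)}$ bound the number of triples of an element label, a pair label, and an element label, for any TBox of size at most $n$. Put $r=s\ell$. Since $r$ and the outdegree are at most exponential in $N$, the algorithm runs in doubly exponential time.

If $\mathcal K_v\cup\mathcal T_h$ is satisfiable, then the candidate $\mathcal T_h$ leads to acceptance. Conversely, suppose that all answers are positive for some $I$. We show that $\mathcal T_h$ admits each component $G$ of $I$.

For $x$ in $G$ below the top, let $V_i(x)$ be a set of triples of labels for the parent of $x$, the edge to $x$, and $x$. It contains the triples that extend to a labeling, for $\mathcal T_h$, that is correct at all descendants of $x$ in $G$ at distance less than $i$. We count $x$ as its own descendant.

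These sets decrease with $i$ and depend only on the isomorphism class of $x$. Furthermore, $V_{i+1}(x)$ is determined by the sets $V_i(y)$ for the children $y$ of $x$, in a way that does not depend on $i$. Hence all the sets are stable from $i=s\ell=r$ onward.

The positive answer to $\mathcal A_F$ gives a labeling that is correct at the top and assigns a triple in $V_r(x)$ to each $x$ immediately below it. This triple belongs to $V_i(x)$ for all $i$. So there are labelings correct to any depth, and by König's lemma there is one that is correct everywhere.

By Lemma 7, $I_\Gamma\uplus W'$ is the reduct of a model of $\mathcal T_h$ for some, possibly empty, $W'$. By semantic modularity, $W'$ expands to a model of the TBox of $\mathcal K_v$. So $I_\Gamma\uplus W'$ also expands to a model of $\mathcal K_v$, and $\mathcal K_v\cup\mathcal T_h$ is satisfiable. □

## Appendix B. Proof of Lemma 4

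Assume that the given nonterminal $q_0$ derives some tree. Remove all productions and nonterminals that occur in no derivation from $q_0$. Form a graph with an edge $q\to q'$ for each occurrence of $q'$ as an argument of a production for $q$. An edge is *recursive* if it lies on a cycle. Its *siblings* are the other arguments of the same production.

**Case 1: a recursive edge has a sibling $q'$ that derives infinitely many trees.** By pumping, $q'$ derives the distinct trees $u[v^i[z]]$, for fixed contexts $u$ and $v$ and a fixed tree $z$. Those with $1\le i\le m$ have $O(m)$ distinct subtrees in total.

The cycle through the recursive edge gives a context that is derived from some $q$ and has two holes, labeled $q$ and $q'$. Stack $m$ copies of it along the $q$-holes, and fill each $q'$-hole with any of the $m$ trees above. After completing the top and the bottom in a fixed way, we obtain $m^m$ distinct trees of weight $O(m)$.

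Conversely, a tree of weight at most $w$ is determined by listing, for each distinct subtree, its production and the indices of its children. The number of trees is therefore $w^{\Theta(w)}$.

Suppose from now on that Case 1 does not apply. A nonterminal on a cycle derives infinitely many trees, so each production has at most one recursive edge. A derivation tree thus starts with a path of recursive edges whose side trees have bounded size. The path ends in an *exit* production, whose arguments lie in lower strongly connected components.

By induction over these components, the size of a tree is linear in its height. The weight lies between the height and the size, so all three agree up to constant factors. In particular, there are $2^{O(w)}$ trees of weight at most $w$.

**Case 2: two recursive edges leave the same nonterminal, or a recursive edge has a sibling that derives at least two trees.** We obtain two contexts leading from some $q$ back to $q$. They either begin with different productions or differ only in one side tree. Stacking $m$ of them in any order gives $2^m$ distinct trees of size $O(m)$. The number of trees is therefore $2^{\Theta(w)}$.

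**Case 3: neither case applies.** Each strongly connected component is a simple cycle or a single nonterminal on no cycle, and all side trees are uniquely determined. A tree is thus determined by the length of its initial path, its exit production, and the trees for the arguments of that production.

Let $\varepsilon(q)$ be $1$ if $q$ lies on a cycle and $0$ otherwise. Define
$$d(q)=\varepsilon(q)+\max\big(d(q_1)+\dots+d(q_k)\big),$$
where the maximum ranges over the exit productions of the component of $q$, with arguments $q_1,\dots,q_k$.

By induction, $q$ derives $O(h^{d(q)})$ trees of height at most $h$. For the matching lower bound, take an exit production attaining the maximum. If $\varepsilon(q)=1$, it can be reached by $\Omega(h)$ initial paths of length at most $h/2$. We can then choose, independently for its arguments, trees of height less than $h/2$. The number of trees of weight at most $w$ is therefore $\Theta(w^{d(q_0)})$.

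Finally, a nonterminal derives infinitely many trees iff it reaches a cycle. It derives exactly one tree iff each nonterminal that it reaches, including itself, has exactly one production. So the three cases can be distinguished in polynomial time. The values $d(q)$ are at most exponential and can be computed bottom-up in binary. □
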